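# A short proof of the grouping effect of the elastic net

Claude

*Autonomous unpublished manuscript*

**Summary.** The grouping theorem of Zou and Hastie bounds the difference between two elastic net coefficients in terms of the correlation of their predictors. We prove it by moving a small amount from the larger coefficient to the smaller and applying the triangle inequality. The argument needs no stationarity equations, subgradients or thresholding formula, and it never examines the signs of the coefficients. One further move of the same kind gives the best possible constant.

*Keywords*: Elastic net; Grouping effect; Lasso; Pigou–Dalton transfer; Ridge regression

## 1. Introduction and motivation

The elastic net (Zou and Hastie, 2005) fits a linear model by least squares with both a lasso and a ridge penalty. The main theorem of that paper, its theorem 1, says that strongly correlated predictors receive nearly equal coefficients. The theorem assumes that the two coefficients are non-zero and of the same sign. Zhou (2013) removed this assumption and improved the bound for models that fit the data well.

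The shortest proofs known to us begin by characterizing the individual coefficients. There are three ways to do so.

(a) Differentiate the criterion in each of the two coefficients, subtract the resulting equations and cancel the sign terms. This is the original proof, and the source of its sign assumption.

(b) Replace the derivatives in (a) by subgradients. This covers all signs, but requires the optimality condition for a non-smooth convex function and the monotonicity of the subdifferential.

(c) Show that each coefficient is a multiple of the soft-thresholded inner product of its predictor with the residual, a version of the fixed point equation of De Mol *et al.* (2009). Then use the Lipschitz property of soft thresholding. The last step is quick, but both the three-case formula and its Lipschitz property must first be established.

We bypass the characterization. To bound the gap between two coefficients, it is enough to show that a fit with too large a gap can be improved by narrowing it.

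This device is not new. It is the Pigou–Dalton transfer from the study of income inequality. Figueiredo and Nowak (2014) used it to prove exact clustering under ordered weighted $L_1$-penalties, and theirs is the argument closest to ours. Replacing two coefficients by their average is a special transfer, which Zou and Hastie (2005), lemma 2, used for identical predictors and Wang *et al.* (2006) used for Lipschitz losses. For squared error loss, averaging loses a factor of at least 2 in the argument below, whereas a small transfer gives the full theorem.

Section 2 states the theorem and compares the proof with (a)–(c). Section 3 gives the best constant. The proofs are in Appendix A, where Section A.1 is the whole proof of the grouping theorem.

## 2. Naïve elastic net

### 2.1. Definition

Let $\mathbf y\in\mathbb R^n$ be a centred response and let $\mathbf X=(\mathbf x_1|\ldots|\mathbf x_p)$ have centred columns of unit length. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $L_1$-norm. For $\lambda_1\geqslant0$ and $\lambda_2>0$, the naïve elastic net estimate $\hat{\boldsymbol\beta}$ minimizes

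$$
L(\boldsymbol\beta)=|\mathbf y-\mathbf X\boldsymbol\beta|^2+\lambda_2|\boldsymbol\beta|^2+\lambda_1|\boldsymbol\beta|_1. \tag{1}
$$

Its residual is $\mathbf r=\mathbf y-\mathbf X\hat{\boldsymbol\beta}$. Predictors $i$ and $j$ have sample correlation $\rho=\mathbf x_i^{\mathrm T}\mathbf x_j$, so that $|\mathbf x_i-\mathbf x_j|=\sqrt{2(1-\rho)}$.

### 2.2. The grouping effect

**Theorem 1** (Zou and Hastie, 2005; Zhou, 2013). For every pair $i,j$,

$$
|\hat\beta_i-\hat\beta_j|\leqslant\frac{\sqrt{2(1-\rho)}}{\lambda_2}\,|\mathbf y|. \tag{2}
$$

The original statement assumes that $\hat\beta_i\hat\beta_j>0$ and has $|\mathbf y|_1$ in place of $|\mathbf y|$. It follows from inequality (2) because $|\mathbf y|\leqslant|\mathbf y|_1$.

The idea of the proof is to move the two coefficients towards each other at unit speed. The lasso penalty does not rise. The ridge penalty starts to fall at rate $2\lambda_2|\hat\beta_i-\hat\beta_j|$, and the residual sum of squares starts to rise at rate at most $2|\mathbf r|\,|\mathbf x_i-\mathbf x_j|$. At a minimum the first rate cannot exceed the second.

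### 2.3. Connections with the earlier proofs

All four arguments establish $\lambda_2|\hat\beta_i-\hat\beta_j|\leqslant|\mathbf r|\,|\mathbf x_i-\mathbf x_j|$ and finish with Zou and Hastie's observation that $|\mathbf r|\leqslant|\mathbf y|$. Table 1 shows what each needs for the first of these inequalities.

**Table 1.** Ingredients of the proofs

| Proof | Equations derived for the coefficients | Facts used about the lasso penalty | Pairs covered |
|---|---|---|---|
| (a) Derivatives | Two stationarity equations | Its derivative away from 0 | Same sign |
| (b) Subgradients | Two subgradient equations | Its subdifferential is monotone | All |
| (c) Thresholding | Two fixed point equations | Solution of the scalar problem, and its Lipschitz property | All |
| Transfer | None | Symmetry and the triangle inequality | All |

When the signs agree, the transfer probes the same direction as the subtraction in (a). The saving is that the contribution of the lasso penalty is discarded at the outset, instead of being computed twice and then cancelled.

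Because it uses less, the proof also applies where (a)–(c) are unavailable. Replace $\lambda_1|\boldsymbol\beta|_1$ by any $P:\mathbb R^p\to[0,\infty]$ that vanishes at 0, is unchanged by exchanging coordinates $i$ and $j$, and has convex sublevel sets. On a segment, such a function is bounded by the larger of its two end values. Hence Section A.1 proves inequality (2) for every minimizer of the new criterion. Examples are an $L_1$-constraint, the ordered weighted $L_1$-norms, and $\phi(|\boldsymbol\beta|_1)$ for any non-decreasing $\phi$ with $\phi(0)=0$. The last penalty need not be convex or even continuous.

### 2.4. The rescaled estimate

The corrected elastic net estimate is $(1+\lambda_2)\hat{\boldsymbol\beta}$, so our bounds apply to it after multiplication by $1+\lambda_2$. The other theorem of Zou and Hastie (2005), their theorem 2, says that this estimate minimizes the right-hand side of

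$$
(1+\lambda_2)\left\{L\left(\frac{\boldsymbol\beta}{1+\lambda_2}\right)-|\mathbf y|^2\right\}
=\boldsymbol\beta^{\mathrm T}\frac{\mathbf X^{\mathrm T}\mathbf X+\lambda_2\mathbf I}{1+\lambda_2}\boldsymbol\beta-2\mathbf y^{\mathrm T}\mathbf X\boldsymbol\beta+\lambda_1|\boldsymbol\beta|_1.
$$

This identity comes from expanding the square in equation (1), and it proves that theorem without the use of augmented data.

## 3. The best constant

The lasso penalty also does not rise when all the coefficients are shrunk by a common factor. Combining this move with the transfer determines how large the gap can be.

**Theorem 2.** Let $\kappa=\min(1-\rho,\lambda_2)$. Then

$$
|\hat\beta_i-\hat\beta_j|\leqslant\frac{\sqrt{2\kappa}}{\lambda_2+\kappa}\,|\mathbf y|. \tag{3}
$$

For each fixed $\lambda_1\geqslant0$, $\lambda_2>0$ and $\rho\in[-1,1]$, no smaller multiple of $|\mathbf y|$ is a valid bound for all data sets in which $\mathbf x_i^{\mathrm T}\mathbf x_j=\rho$.

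Thus, when $1-\rho\leqslant\lambda_2$, the denominator $\lambda_2$ in inequality (2) can be raised to $\lambda_2+1-\rho$. For smaller correlations the best constant is $1/\sqrt{2\lambda_2}$, whatever the value of $\rho$. The optimality claim allows any number of predictors and any signs of the coefficients.

## 4. Discussion

The grouping effect follows from weighing what the ridge penalty gains against what the fit loses when two coefficients approach each other. The lasso penalty matters only in that it does not oppose this move.

The original proof was already short, so the saving in length is modest. The simplification consists in removing the equations for the individual coefficients, and with them every consideration of signs and zeros. We claim no novelty for the statement of theorem 1 or for the transfer itself. We have not seen theorem 2 elsewhere. We know the results of Zhou (2013) but have not had access to its text, and Table 1 is not meant as a description of the proof given there.

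## Appendix A: Proofs

### A.1. Proof of theorem 1

Put $d=\hat\beta_i-\hat\beta_j$ and $\mathbf u=\mathbf x_i-\mathbf x_j$. We may assume that $d>0$. For $0<t<d$, subtract $t$ from $\hat\beta_i$ and add it to $\hat\beta_j$.

The new vector lies on the segment between $\hat{\boldsymbol\beta}$ and its copy with coordinates $i$ and $j$ exchanged, so its $L_1$-norm is at most $|\hat{\boldsymbol\beta}|_1$. Its squared length is $|\hat{\boldsymbol\beta}|^2-2t(d-t)$, and its residual is $\mathbf r+t\mathbf u$. Since $L$ cannot have decreased,

$$
2\lambda_2t(d-t)\leqslant|\mathbf r+t\mathbf u|^2-|\mathbf r|^2\leqslant2t|\mathbf r|\,|\mathbf u|+t^2|\mathbf u|^2.
$$

Dividing by $2t$ and letting $t\to0$ gives

$$
\lambda_2d\leqslant|\mathbf r|\,|\mathbf u|=|\mathbf r|\sqrt{2(1-\rho)}. \tag{4}
$$

Finally, $|\mathbf r|^2\leqslant L(\hat{\boldsymbol\beta})\leqslant L(\mathbf 0)=|\mathbf y|^2$. ∎

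### A.2. Proof of theorem 2

#### A.2.1. The bound

We may again assume that $d>0$. For $0<t<1$, the vector $(1-t)\hat{\boldsymbol\beta}$ has $L_1$-norm at most $|\hat{\boldsymbol\beta}|_1$ and residual $\mathbf r+t(\mathbf y-\mathbf r)$. Hence

$$
\lambda_2(2t-t^2)|\hat{\boldsymbol\beta}|^2\leqslant|\mathbf r+t(\mathbf y-\mathbf r)|^2-|\mathbf r|^2.
$$

Divide by $2t$, let $t\to0$ and use $d^2/2\leqslant|\hat{\boldsymbol\beta}|^2$ to obtain

$$
\lambda_2d^2/2\leqslant\mathbf r^{\mathrm T}(\mathbf y-\mathbf r)\leqslant|\mathbf r|\,|\mathbf y|-|\mathbf r|^2. \tag{5}
$$

By inequality (4), $\mathbf r\neq\mathbf 0$ and $\lambda_2d=|\mathbf r|\sqrt{2s}$ for some $s\in(0,1-\rho]$. Substituting in inequality (5) gives $|\mathbf r|(1+s/\lambda_2)\leqslant|\mathbf y|$, and so

$$
d\leqslant\frac{\sqrt{2s}}{\lambda_2+s}\,|\mathbf y|.
$$

The fraction increases for $s<\lambda_2$ and decreases for $s>\lambda_2$. Its maximum on $(0,1-\rho]$ is therefore at $s=\kappa$.

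#### A.2.2. Optimality

Choose orthonormal centred vectors $\mathbf f_1,\mathbf f_2,\mathbf f_3$ in $\mathbb R^4$. Set $u_1=\sqrt{2\kappa}$, $u_2=\sqrt{2(1-\rho-\kappa)}$ and $\mathbf u=u_1\mathbf f_1+u_2\mathbf f_2$. For an integer $m\geqslant1$, take $\mathbf y=\mathbf f_1$ and

$$
\mathbf x_1=\sqrt{\frac{1+\rho}{2}}\,\mathbf f_3+\frac{\mathbf u}{2},\qquad
\mathbf x_2=\sqrt{\frac{1+\rho}{2}}\,\mathbf f_3-\frac{\mathbf u}{2},\qquad
\mathbf x_3=\ldots=\mathbf x_{m+2}=\mathbf f_2.
$$

These predictors are standardized and satisfy $\mathbf x_1^{\mathrm T}\mathbf x_2=\rho$ and

$$
\mathbf X\mathbf X^{\mathrm T}=\tfrac12\mathbf u\mathbf u^{\mathrm T}+m\,\mathbf f_2\mathbf f_2^{\mathrm T}+(1+\rho)\,\mathbf f_3\mathbf f_3^{\mathrm T}.
$$

First let $\lambda_1=0$, and put $d=\hat\beta_1-\hat\beta_2$. The ridge normal equations $\lambda_2\hat{\boldsymbol\beta}=\mathbf X^{\mathrm T}\mathbf r$ give $\lambda_2d=\mathbf u^{\mathrm T}\mathbf r$ and $\mathbf y=\mathbf r+\mathbf X\mathbf X^{\mathrm T}\mathbf r/\lambda_2$. Taking components of the last equation along $\mathbf f_1$ and $\mathbf f_2$, we find

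$$
\mathbf f_1^{\mathrm T}\mathbf r=1-\frac{du_1}{2},\qquad
\mathbf f_2^{\mathrm T}\mathbf r=-\frac{\lambda_2du_2}{2(\lambda_2+m)}.
$$

Substitution in $\lambda_2d=\mathbf u^{\mathrm T}\mathbf r$ yields

$$
d=\frac{\sqrt{2\kappa}}{\lambda_2+\kappa+\lambda_2(1-\rho-\kappa)/(\lambda_2+m)}.
$$

This equals the bound (3) if $1-\rho\leqslant\lambda_2$, and tends to it as $m\to\infty$ otherwise.

Now let $\lambda_1>0$. Write $Q$ for the ridge criterion just considered and $\mathbf b_0$ for its minimizer. Keep $\mathbf X$ and take $\mathbf y=c\,\mathbf f_1$ with $c>0$. Then $\mathbf b=\hat{\boldsymbol\beta}/c$ minimizes $Q(\cdot)+(\lambda_1/c)|\cdot|_1$, so

$$
\lambda_2|\mathbf b-\mathbf b_0|^2\leqslant Q(\mathbf b)-Q(\mathbf b_0)\leqslant(\lambda_1/c)|\mathbf b_0|_1.
$$

Thus $\hat{\boldsymbol\beta}/|\mathbf y|\to\mathbf b_0$ as $c\to\infty$, and the same constant is approached. ∎

## References

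De Mol, C., De Vito, E. and Rosasco, L. (2009) Elastic-net regularization in learning theory. *J. Complex.*, **25**, 201–230.

Figueiredo, M. A. T. and Nowak, R. D. (2014) Sparse estimation with strongly correlated variables using ordered weighted $\ell_1$ regularization. *Preprint*, arXiv:1409.4005.

Wang, L., Zhu, J. and Zou, H. (2006) The doubly regularized support vector machine. *Statist. Sin.*, **16**, 589–615.

Zhou, D.-X. (2013) On grouping effect of elastic net. *Statist. Probab. Lett.*, **83**, 2108–2112.

Zou, H. and Hastie, T. (2005) Regularization and variable selection via the elastic net. *J. R. Statist. Soc.* B, **67**, 301–320.
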